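# Root-n estimation of an elliptical density with the help of additional variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a $d$-dimensional elliptical density when $m\ge1$ further variables are recorded and the whole vector, of fixed dimension $d+m\ge3$, is elliptical with unknown mean, covariance matrix and generator. Assuming a bounded joint density, bounded fourth moments and a smooth marginal generator, we determine the minimax rate of uniform convergence for all such $d$ and $m$. The rate $n^{-1/2}$ is attainable outside a neighbourhood of the mean if and only if $m\ge2$, and on the whole space if and only if $m>d$. In these cases no bandwidth is needed. For $m<d$ the rate on the whole space is nonparametric, with $d-m$ in the role of the dimension. For $m=d$ we find the exact asymptotic minimax risk in terms of the supremum of a Brownian motion. In every case, estimators which ignore the additional variables have a worst-case rate that is slower by a power of $n$.

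*AMS subject classifications:* 62G07; 62H12; 62C20

*Keywords:* Elliptical distributions; Marginal density; Minimax rate; Root-$n$ consistency

## 1. Introduction

An elliptical density is determined by finitely many parameters and one function of a real variable, so it can be estimated by one-dimensional smoothing. Following Stute and Werner [12] and Cui and He [5], Liebscher [10] constructed an estimator which has the one-dimensional uniform rate $(\ln n/n)^{p/(2p+1)}$ for a generator with $p$ derivatives, all parameters being unknown. This rate holds on compact sets that avoid the mean. At the mean his bound deteriorates with the dimension. Later work treats mixture sieves [2], log-concave generators [15] and the tuning of Liebscher's estimator [11]. The worst-case rates remain nonparametric.

The data example in [10] uses four variables of a data set which contains thirty. This suggests a question: *if the variables left out are jointly elliptical with those of interest, do they help to estimate the density of the latter?* In a fully nonparametric model they cannot, since they might be independent noise. In the normal model they leave the maximum likelihood estimator unchanged. We show that in the elliptical model they change the rate, and that enough of them remove both the need for smoothing and the exceptional role of the mean.

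Let $X\in\mathbb R^d$ and $W\in\mathbb R^m$, where $d,m\ge1$ are fixed and $N=d+m\ge3$. Suppose that $V=(X^T,W^T)^T$ has the density
$$\det(\Lambda)^{-1/2}G\big((v-\nu)^T\Lambda^{-1}(v-\nu)\big)\qquad(v\in\mathbb R^N),\tag{1.1}$$
with $G$ scaled so that $\Lambda$ is the covariance matrix. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $X$. Our target is the density of $X$,
$$f(x)=\det(\Sigma)^{-1/2}g(u(x)),\qquad u(x)=(x-\mu)^T\Sigma^{-1}(x-\mu).\tag{1.2}$$

The estimator rests on the classical description of the margins of spherical laws (Eaton [6]). The closest earlier proposal known to us is that of Chen, Dobriban and Lee [3]. As an example of data augmentation, they average a density estimator for one coordinate of spherical data over all rotations. That averaging can produce root-$n$ density estimators is known from Frees [7] and Giné and Mason [8], who treat functions of several independent observations. The contribution of the present paper consists of the thresholds in $m$, the rates below them, the matching lower bounds and the exact risk for $m=d$, all with $\nu$ and $\Lambda$ unknown.

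Section 2 introduces the estimator. Section 3 contains the assumptions and the three theorems, which are proved in Section 4.

## 2. Estimators

Put $s_j=\pi^{j/2}/\Gamma(j/2)$. The variable $Y=(V-\nu)^T\Lambda^{-1}(V-\nu)$ has the density $s_Ny^{N/2-1}G(y)$. Integrating out $W$ gives $g=\mathcal IG$, where
$$\mathcal I\varphi(u)=s_m\int_0^\infty z^{m/2-1}\varphi(u+z)\,dz .$$

Two procedures suggest themselves. One may discard $W$ and apply the estimator of [10]; Theorem 3.1(c) shows what this costs. Or one may estimate $G$ by a kernel method and apply $\mathcal I$. But $\mathcal I$ is itself a smoothing operator, so a bandwidth suited to $G$ smooths too much. We therefore write $g$ directly as an expectation:
$$g(u)=\mathbb E\,k(u,Y),\qquad k(u,y)=c_0\,y^{1-N/2}(y-u)_+^{m/2-1},\qquad c_0=s_m/s_N.\tag{2.1}$$
Here $z_+^r$ means $z^r$ for $z>0$ and $0$ otherwise. The function $x\mapsto k(|x|^2,y)$ is the density of the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt y$ in $\mathbb R^N$.

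Some smoothing is still useful for small $m$. For a kernel $K$ with integral one and a bandwidth $b\ge0$, let
$$k_b(u,y)=\int_1^2K(t)\,k(u+bt,y)\,dt,$$
so that $k_0=k$. Since the kernel is one-sided, no boundary correction is required.

Let $V_1,\dots,V_n$ be an independent sample from (1.1), with sample mean $\hat\nu$ and sample covariance matrix $\hat\Lambda$ (divisor $n$). Let $\hat\mu,\hat\Sigma$ be the blocks belonging to $X$, and put
$$\hat Y_i=(V_i-\hat\nu)^T\hat\Lambda^{-1}(V_i-\hat\nu),\qquad \hat u(x)=(x-\hat\mu)^T\hat\Sigma^{-1}(x-\hat\mu).$$
The estimator is
$$\hat g_n(u)=\frac1n\sum_{i=1}^nk_b(u,\hat Y_i),\qquad \hat f_n(x)=\det(\hat\Sigma)^{-1/2}\hat g_n(\hat u(x)).\tag{2.2}$$

For $b=0$ it is a probability density with mean $\hat\mu$ and covariance matrix $\hat\Sigma$. If moreover $d=1$ and $m=2$, it is the average of the uniform densities on the intervals $\hat\mu\pm(\hat\Sigma\hat Y_i)^{1/2}$.

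## 3. Asymptotic properties of the density estimator

We begin with the assumptions. Throughout, $p\ge1$ is an integer.

**Condition $\mathscr K(p)$.** The kernel $K$ is infinitely differentiable and vanishes outside $[1,2]$. It satisfies $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<p$.

**Condition $\mathscr E(p,M,L)$.** The vector $V$ has a density (1.1) with $G\le M$ and $\mathbb EY^2\le L$. The function $g$ is $p$ times continuously differentiable on $[0,\infty)$, with $|g^{(j)}|\le L$ for $0\le j\le p$ and $u|g'(u)|\le L$.

We write $\mathscr E$ for the class of these distributions; $\nu$ and $\Lambda$ are unrestricted.

**Example.** Normal distributions, and Student distributions with more than four degrees of freedom, satisfy the condition for every $p$ and suitable $M,L$. So do the mixtures
$$\tfrac12\mathscr N(0,(1-s)I)+\tfrac12\mathscr N(0,(1+s)I),\qquad 0\le s<1.\tag{3.1}$$
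Their generators are positive and decreasing, and $G(0)$ runs through $[(2\pi)^{-N/2},\infty)$.

To exclude degenerate classes, we assume that $M>(2\pi)^{-N/2}$ and that $L$ is so large that all mixtures (3.1) with $G(0)\le M$ satisfy $\mathscr E(p,M,L/2)$.

For fixed $a\ge0$ we use the affine invariant loss
$$\Delta_a(\tilde f)=\det(\Sigma)^{1/2}\sup_{x:\,u(x)\ge a}|\tilde f(x)-f(x)|.$$
Thus $a=0$ means the whole space, and $a>0$ removes a neighbourhood of the mean. Let $q=\max\{p,m/2\}$. The rate $r_n$ and the bandwidth $b$ are defined as follows.

| Region | Additional variables | Rate $r_n$ | Bandwidth $b$ |
|---|---|---|---|
| $a>0$ | $m=1$ | $n^{-1/2}\ln n$ | $n^{-1/(2p)}$ |
| $a>0$ | $m\ge2$ | $n^{-1/2}$ | $0$ |
| $a=0$ | $m<d$ | $n^{-2q/(4q+d-m)}$ | $n^{-2/(4p+d-m)}$ if $m<2p$, otherwise $0$ |
| $a=0$ | $m=d$ | $(\ln n/n)^{1/2}$ | $n^{-1/(2p)}$ if $m<2p$, otherwise $0$ |
| $a=0$ | $m>d$ | $n^{-1/2}$ | $0$ |

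In all three theorems, $\hat f_n$ is the estimator (2.2) with this bandwidth and a kernel satisfying $\mathscr K(p)$.

**Theorem 3.1.** (a) *Uniformly over $\mathscr E$, we have $\Delta_a(\hat f_n)=O_{\mathbb P}(r_n)$.*

(b) *There is a $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde f_n}\ \sup_{\mathscr E}\ \mathbb P\{\Delta_a(\tilde f_n)>c\,r_n\}>0,\tag{3.2}$$
*where the infimum is over all estimators based on $V_1,\dots,V_n$.*

(c) *For estimators based on $X_1,\dots,X_n$ alone, (3.2) holds with $n^{-q/(2q+1)}$ in place of $r_n$. If $a=0$, it also holds with $n^{-2q/(4q+d)}$.*

Part (c) concerns the same class $\mathscr E$. The gain is therefore due to observing $W$, and not merely to knowing that an elliptical extension of $X$ exists.

For example, let $d=4$ and $p=2$. For $m=1,\dots,5$ the optimal rates on $\mathbb R^4$ are
$$n^{-4/11},\qquad n^{-2/5},\qquad n^{-4/9},\qquad(\ln n/n)^{1/2},\qquad n^{-1/2}.$$
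For $m=1$ the function $k$ has the singularity familiar from Wicksell's problem, where it is also the source of a logarithmic factor [9].

At the threshold $m=d$ the risk can be computed exactly. Let $B^*=\sup_{0\le t\le1}|B(t)|$ for a standard Brownian motion $B$, and let
$$\tau^2=\frac{\Gamma(d)}{2q\,\Gamma(d/2)^2}.$$

**Theorem 3.2.** *Let $m=d\ge2$ and $a=0$.*

(a) *For every distribution in $\mathscr E$ with $G$ continuous at $0$,*
$$\sqrt{n/\ln n}\;\Delta_0(\hat f_n)\xrightarrow{\mathscr D}\tau\sqrt{G(0)}\,B^*.$$

(b) *For every $z>0$,*
$$\lim_{n\to\infty}\inf_{\tilde f_n}\sup_{\mathscr E}\mathbb P\big\{\sqrt{n/\ln n}\;\Delta_0(\tilde f_n)>z\big\}=\mathbb P\{\tau\sqrt M\,B^*>z\},$$
*and $\hat f_n$ attains this limit.*

Here smoothness affects only the constant. The time parameter of the Brownian motion is the logarithm of the distance to the mean, suitably rescaled.

The last theorem gives the counterparts of Theorems 3.1 and 3.2 of [10] in the two cases with parametric rate.

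**Theorem 3.3.** *Fix a distribution in $\mathscr E$. Suppose that $a>0$ and $m\ge2$, or that $a=0$ and $m>d$. Then*
$$\Delta_a(\hat f_n)=O\big(\sqrt{\ln\ln n/n}\big)\quad a.s.$$
*Moreover, for every $x$ with $u:=u(x)\ge a$,*
$$\sqrt n\,(\hat f_n(x)-f(x))\xrightarrow{\mathscr D}\mathscr N\big(0,\det(\Sigma)^{-1}\operatorname{Var}\xi\big),$$
*where $U=(x-\mu)^T\Sigma^{-1}(X-\mu)$ and*
$$\xi=k(u,Y)-2g'(u)U-\tfrac12g(u)\Big(u(X)-\frac{dY}N\Big)-g'(u)\Big(U^2-\frac{uY}N\Big).$$

In contrast to [10], the limit has no bias term, and $x=\mu$ is allowed when $m>d$.

Joint ellipticity is a real assumption, and without it $\hat f_n$ need not be consistent. There is a simple safeguard. Suppose that an estimator $\check f_n$ based on the $X_i$, such as that of [10], has error $o(\varepsilon_n)$ a.s. uniformly on some set. Replace $\hat f_n(x)$ by the nearest point of $[\check f_n(x)-\varepsilon_n,\check f_n(x)+\varepsilon_n]$. Eventually this interval contains $f(x)$ throughout the set, so the new error there is at most $\min\{2\varepsilon_n,|\hat f_n(x)-f(x)|\}$.

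## 4. Proofs

Standardizing $V$ with the lower triangular Cholesky factor of $\Lambda$ acts affinely on $X$ and changes neither $\hat Y_i$ nor $\Delta_a(\hat f_n)$. In the analysis of $\hat f_n$ we therefore take $\nu=0$ and $\Lambda=I$, so that $Y=|V|^2$. Throughout, $n$ is large. The constants $C$ and, except in the proof of Theorem 3.3, all order symbols are uniform over $\mathscr E$.

For $\theta=(\alpha,A)\in\mathbb R^N\times\mathbb R^{N\times N}$ put
$$Q_\theta(v)=|A(v-\alpha)|^2,\qquad|\theta|=|\alpha|+\|A-I\|.$$
The index $0$ stands for $\theta=(0,I)$. We have $\hat Y_i=Q_{\hat\theta}(V_i)$ with $\hat\theta=(\hat\nu,\hat\Lambda^{-1/2})$. Chebyshev's inequality gives $|\hat\theta|=O_{\mathbb P}(n^{-1/2})$. We may thus work on the event $|\hat\theta|\le\delta_n:=n^{-1/2}\ln n$.

For $|\theta|\le\frac12$ we have $|v|\le|\alpha|+2Q_\theta(v)^{1/2}$. Hence
$$Y\le9\max\{Q_\theta(V),w\}\qquad\text{if }|\theta|\le\min\{\tfrac12,\sqrt w\}.\tag{4.1}$$

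Let $\mathbb U_n\phi=n^{-1/2}\sum_i(\phi(V_i)-\mathbb E\phi(V))$. We use the following maximal inequality [4, Corollary 5.1]. Let $\mathcal F$ be a pointwise measurable class with envelope $F$. Suppose that, for every finitely supported probability measure, its $L^2$ covering numbers at radius $\varepsilon\|F\|_2$ are at most $(D_1/\varepsilon)^{D_2}$ for $0<\varepsilon\le1$, where $D_1\ge e$ and $D_2\ge1$. Let $\sigma\le\bar\sigma$ satisfy $\sup_{\mathcal F}\mathbb E\phi^2\le\sigma^2$ and $\mathbb EF^2\le\bar\sigma^2$. Then, with $\lambda=\ln(D_1\bar\sigma/\sigma)$,
$$\mathbb E\sup_{\mathcal F}|\mathbb U_n\phi|\le C(D_2)\Big(\sigma\sqrt\lambda+\lambda\min\{\bar\sigma,\,n^{-1/2}\|F\|_\infty\}\Big).\tag{4.2}$$

The first lemma controls the effect of the estimated parameters without any smoothness of $G$. Write $f(x;\mu,\Sigma)$ for the density (1.2) with the given $g$ and arbitrary parameters.

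**Lemma 4.1.** *Let $|\theta|\le\frac12$ and $g_\theta(u)=\mathbb Ek(u,Q_\theta(V))$. Then $Q_\theta(V)$ has a density bounded by $Cy^{N/2-1}$, and $\sup_u|g_\theta(u)-g(u)|\le C|\theta|$.*

**Proof.** Let $R$ be a Haar distributed orthogonal matrix independent of $V$, and let $R_1$ consist of its first $d$ rows. The vector $RA(V-\alpha)$ is spherical, has squared norm $Q_\theta(V)$, and has a density bounded by $2^NM$. This gives the first claim.

By (2.1), its first $d$ coordinates have the density $g_\theta(|x|^2)$. Given $R$, these coordinates are elliptical with the generator $g$. Therefore
$$g_\theta(|x|^2)=\mathbb E\,f\big(x;-R_1A\alpha,\;R_1AA^TR_1^T\big).\tag{4.3}$$
This holds for every $x$, because both sides are continuous. For the left side, note that it is the image under $\mathcal I$ of a bounded generator, that $z_+^{m/2-1}$ is locally integrable, and that $k(u,y)\le Cy^{-d/2}$ for $y\ge2u$.

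Since $g$ and $(1+u)g'(u)$ are bounded, the derivatives of $f(x;\mu,\Sigma)$ in $(\mu,\Sigma)$ are bounded as long as the eigenvalues of $\Sigma$ lie in $[\frac14,4]$. The second claim now follows from (4.3). □

Let $Z_n(u)$ be the value of $\mathbb U_nk_b(u,Q_\theta)$ at $\theta=\hat\theta$. Then
$$\hat g_n(u)=n^{-1/2}Z_n(u)+\int K(t)g_{\hat\theta}(u+bt)\,dt.$$
Lemma 4.1, Taylor's formula and the bound $|f(x;\hat\mu,\hat\Sigma)-f(x)|\le C|\hat\theta|$ give, uniformly in $x$,
$$\hat f_n(x)-f(x)=\det(\hat\Sigma)^{-1/2}n^{-1/2}Z_n(\hat u(x))+O(|\hat\theta|+b^p).\tag{4.4}$$
Also, $u(x)\ge a$ implies $\hat u(x)\ge a/2$. It remains to study $Z_n$ on $[a/2,\infty)$.

Suppose first that $m\ge2$. Put
$$\phi_{\theta,w}=c_0\,Q_\theta^{-d/2}\,\mathbf 1\{Q_\theta>w\},\qquad H_n(w)=\mathbb U_n\phi_{\theta,w}\big|_{\theta=\hat\theta}.$$
Let $S\in(0,1]$ be an auxiliary random variable with $\mathbb P\{S>s\}=(1-s)^{m/2-1}$ for $0\le s<1$. Then $k(u,y)=c_0y^{-d/2}\,\mathbb P\{y>u/S\}$, and so
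$$Z_n(u)=\int K(t)\,\mathbb E_SH_n\big((u+bt)/S\big)\,dt.\tag{4.5}$$
For $0\le\beta\le1$ define
$$\mathcal F_\beta=\big\{\phi_{\theta,w}:\ w\ge\beta,\ |\theta|\le\min\{\tfrac12,\sqrt w\}\big\},\qquad h(\beta)=1+\int_\beta^1y^{(m-d)/2-1}\,dy.$$

**Lemma 4.2.** *Let $m\ge2$.*

(a) *$\mathcal F_\beta$ is a VC subgraph class whose index is bounded in terms of $N$. It has the envelope $F_\beta=C\max\{Y,\beta\}^{-d/2}$, and*
$$\mathbb EF_\beta^2\le Ch(\beta),\qquad\mathbb E\sup_{\mathcal F_\beta}|\mathbb U_n\phi|\le Ch(\beta)^{1/2}.$$

(b) *Let $\beta\ge\delta_n^2$. The event $\{\min_{i\le n}Y_i>9\beta\}$ has probability at least $1-Cn\beta^{N/2}$. On this event,*
$$\sup_{0\le w\le\beta}|H_n(w)-H_n(\beta)|\le C\sqrt n\,\beta^{m/2}.$$

**Proof.** (a) The subgraph of $\phi_{\theta,w}$ is
$$\{t<0\}\cup\{Q_\theta(v)>w,\ t^2Q_\theta(v)^d<c_0^2\}.$$
It is described by three polynomial inequalities of bounded degree in $(v,t)$. This gives the VC property and the covering bound needed in (4.2); see [14, Section 2.6]. The envelope comes from (4.1), and its second moment from $G\le M$. Now use (4.2) with $\sigma=\bar\sigma$.

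(b) The probability bound follows from $G\le M$. On the event, (4.1) shows that all $\hat Y_i$ exceed $\beta$. Only the expectations contribute to the difference, and by Lemma 4.1 they contribute at most $C\sqrt n\int_0^\beta y^{-d/2}y^{N/2-1}\,dy$. □

For $m=1$ we decompose the range of $u$ dyadically. In this case $d\ge2$.

**Lemma 4.3.** *Let $m=1$, $\delta_n^2\le b\le1$, $j\ge0$ and $\rho=2^jb$. Then*
$$\mathbb E\sup_{\rho\le u+b\le2\rho,\ |\theta|\le\delta_n}|\mathbb U_nk_b(u,Q_\theta)|\le C(1+j)\Big(\rho^{(1-d)/4}+\rho^{(1-d)/2}(nb)^{-1/2}\Big).$$

**Proof.** We have
$$k_b(u,y)=c_0\,y^{(1-d)/2}\,b^{-1/2}\kappa\big((y-u)/b\big),\qquad\kappa(z)=\int K(t)(z-t)_+^{-1/2}dt.$$
The function $\kappa$ is smooth and vanishes for $z\le1$. For $z>1$ it satisfies $|\kappa(z)|\le Cz^{-1/2}$ and $|\kappa'(z)|\le Cz^{-3/2}$.

Thus $k_b(u,y)=0$ unless $y>u+b$. In that case $y>\rho$ and $y/(y-u)\le2^{j+1}$, so that
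$$|k_b|\le Cy^{(1-d)/2}(y-u)^{-1/2}\le C2^{j/2}y^{-d/2},\qquad|\partial_uk_b|+|\partial_yk_b|\le C2^{3j/2}y^{-d/2-1}.$$
By (4.1), $F=C2^{j/2}\max\{Y,\rho\}^{-d/2}$ is an envelope. It satisfies
$$\mathbb EF^2\le C2^j\rho^{(1-d)/2},\qquad\|F\|_\infty\le C\rho^{(1-d)/2}b^{-1/2}.$$

Next, $|\nabla_\theta Q_\theta|\le C(Q_\theta+Q_\theta^{1/2})$ and $\delta_n\le\sqrt\rho$. Hence $k_b(u,Q_\theta)$ is Lipschitz with constant $C2^jF$ in the parameter $(u/\rho,\ \alpha/\delta_n,\ (A-I)/\delta_n)$, which ranges over a bounded convex set. The covering condition therefore holds with $D_1=C2^j$ and fixed $D_2$.

Finally, Lemma 4.1 gives
$$\mathbb Ek_b(u,Q_\theta)^2\le C\int_{u+b}^\infty\frac{y^{(1-d)/2}}{y-u}\,dy\le C(1+j)\rho^{(1-d)/2},$$
as one sees by splitting the integral at $4\rho$. Apply (4.2), in which $\lambda\le C(1+j)$. □

**Proof of Theorem 3.1(a).** The remainder in (4.4) is $O_{\mathbb P}(r_n)$ in all cases. We show that $n^{-1/2}\sup_{u\ge a/2}|Z_n(u)|=O_{\mathbb P}(r_n)$.

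(i) *Case $m=1$.* If $a>0$, sum the bounds of Lemma 4.3 over those $j$ with $2^{j+1}b\ge a/2$. The sum is $O(\ln n)$. If $a=0$, sum over all $j\ge0$. Since $nb^{N/2}\ge1$, the sum is $O(b^{(1-d)/4})$, and $n^{-1/2}b^{(1-d)/4}=r_n$.

(ii) *Case $m\ge2$, with $a>0$ or $b>0$.* Put $\beta=\min\{1,a/2\}$ if $a>0$, and $\beta=b$ otherwise. All arguments of $H_n$ in (4.5) are at least $\beta$. Lemma 4.2(a) gives the order $(h(\beta)/n)^{1/2}$, which is $O(r_n)$.

(iii) *Case $m\ge2$, $a=b=0$.* Take $\beta=\varepsilon n^{-2/N}$ with fixed $\varepsilon>0$. It exceeds $\delta_n^2$ because $N\ge3$. Outside an event of probability at most $C\varepsilon^{N/2}$, Lemma 4.2 gives the order $(h(\beta)/n)^{1/2}+\beta^{m/2}$. For $m>d$, $m=d$ and $m<d$ this is of order $n^{-1/2}$, $(\ln n/n)^{1/2}$ and $n^{-m/N}$, respectively. In the last case $b=0$ means $q=m/2$, so that $n^{-m/N}=r_n$. Since $\varepsilon$ is arbitrary, the claim follows. □

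We turn to the lower bounds. Let $P_0$ be a mixture (3.1) with generator $G_0$ such that $G_0(0)<M$, and let $g_0=\mathcal IG_0$. Constants may now depend on $G_0$ and on the fixed auxiliary functions chosen below.

For a smooth function $\varphi$ on $[0,\infty)$ vanishing beyond $2a+3$, put $\gamma=\int_{\mathbb R^N}\varphi(|v|^2)\,dv$. Let $P_\varphi$ have the density $(1-\gamma)G_0(|v|^2)+\varphi(|v|^2)$. Its $X$-margin $P_\varphi^X$ has the density $g_\varphi(|x|^2)$, where
$$g_\varphi=(1-\gamma)g_0+\mathcal I\varphi.$$

**Lemma 4.4.** *If $\|\varphi\|_\infty+\max_{j\le p}\|(\mathcal I\varphi)^{(j)}\|_\infty$ is small enough, then $P_\varphi\in\mathscr E$, and under $P_\varphi$*
$$\Delta_a(\tilde f)\ge(1-C\|\varphi\|_\infty)\sup_{|x|^2\ge2a}|\tilde f(x)-g_\varphi(|x|^2)|.$$
*Moreover,*
$$\chi^2(P_\varphi,P_0)+\gamma^2\le C\int_0^\infty\varphi(y)^2y^{N/2-1}dy,\qquad\chi^2(P_\varphi^X,P_0^X)+\gamma^2\le C\int_0^\infty\mathcal I\varphi(u)^2u^{d/2-1}du.$$

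**Proof.** The functions $G_0$ and $g_0$ are bounded away from zero on $[0,2a+3]$. Hence $P_\varphi$ is a spherical probability distribution. Its covariance matrix is $cI$, where $|c-1|+|\gamma|\le C\|\varphi\|_\infty$. Normalizing the covariance replaces the two generators by
$$c^{N/2}\big((1-\gamma)G_0+\varphi\big)(c\,\cdot)\qquad\text{and}\qquad c^{d/2}g_\varphi(c\,\cdot).$$
The inequalities defining $\mathscr E$ persist, because $G_0\le G_0(0)<M$ and $P_0$ satisfies the others with $L/2$. The bound for the loss follows from $\Sigma=cI$.

The left sides of the last two inequalities equal $\int_{\mathbb R^N}(\varphi^2/G_0)(|v|^2)\,dv$ and $\int_{\mathbb R^d}((\mathcal I\varphi)^2/g_0)(|x|^2)\,dx$. Polar coordinates complete the proof. □

**Proof of Theorem 3.1(b) and (c).** We use the two-point method and Fano's inequality [13, Chapter 2].

Choose a smooth function $\omega$ supported in $\{\frac12\le|z|\le1\}$ and orthogonal to all polynomials of degree at most $m$, such that $\bar\omega=\mathcal I\omega$ satisfies $\bar\omega(0)=1$. This is possible because $z_+^{m/2-1}$ is not a polynomial on that set. The function $\bar\omega$ is smooth on $\mathbb R$ and vanishes on $[1,\infty)$. Taylor expansion of $(y-u)^{m/2-1}$ in $y$ shows that $\bar\omega$ and its derivatives are $O(|u|^{-2})$ as $u\to-\infty$.

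(i) *The polynomial rates.* For small fixed $\varepsilon>0$ and $\beta\le1$ let
$$\varphi(y)=\varepsilon\beta^{q-m/2}\omega\big((y-u_0)/\beta\big),\qquad\text{so that}\qquad\mathcal I\varphi(u)=\varepsilon\beta^q\bar\omega\big((u-u_0)/\beta\big).$$
Lemma 4.4 applies because $q\ge m/2$ and $q\ge p$. It bounds $\chi^2+\gamma^2$ by

- $C\beta^{2q+(d-m)/2}$ if $u_0=0$ and $V$ is observed;
- $C\beta^{2q+d/2}$ if $u_0=0$ and only $X$ is observed;
- $C\beta^{2q+1}$ if $u_0=2a+1$ and only $X$ is observed.

In the first case assume $m<d$. In each case choose $\beta$ so that the bound equals $C/n$. The $\chi^2$ divergence of the two samples is then bounded, while
$$g_\varphi(u_0)-g_0(u_0)=\varepsilon\beta^q+O(n^{-1/2})\ge\varepsilon\beta^q/2.$$
This proves (c), and (b) for $a=0$, $m<d$.

(ii) *Case $a>0$, $m=1$.* Let $J=\lfloor(\log_2n)/(8p)\rfloor$. For $i=1,\dots,2^J$ put $u_i=2a+1+i2^{-J}$ and
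$$\varphi_i(y)=\frac\varepsilon{\sqrt n}\sum_{j=J+1}^{2J}2^{j/2}\omega\big(2^j(y-u_i)\big),\qquad\text{so that}\qquad\mathcal I\varphi_i(u)=\frac\varepsilon{\sqrt n}\sum_{j=J+1}^{2J}\bar\omega\big(2^j(u-u_i)\big).$$
The norms in Lemma 4.4 are $O(Jn^{-1/4})$. The summands of $\varphi_i$ have essentially disjoint supports, so $\chi^2(P_{\varphi_i},P_0)+\gamma_i^2\le C\varepsilon^2J/n$.

We have $\mathcal I\varphi_i(u_i)=\varepsilon J/\sqrt n$, whereas $|\mathcal I\varphi_{i'}(u_i)|\le C/\sqrt n$ for $i'\ne i$. Thus the $2^J$ functions $g_{\varphi_i}$ are pairwise at least $\varepsilon J/(2\sqrt n)$ apart on $[2a,\infty)$. The Kullback–Leibler divergences of the samples from $P_0^n$ are at most $C\varepsilon^2J$. For small $\varepsilon$, Fano's inequality gives (3.2).

(iii) *The remaining cases.* For the rate $n^{-1/2}$, compare $\mathscr N(0,I)$ with $\mathscr N(n^{-1/2}e_1,I)$ at $x=(2a+1)^{1/2}e_1$. The case $a=0$, $m=d$ follows from Theorem 3.2(b), which we prove next. □

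**Proof of Theorem 3.2.** Write $\ell=\ln n$. Note that $N=2d$ and $c_0^2s_N=s_d^2/s_N=2q\tau^2$.

(i) *Removal of the estimated parameters.* Put $\beta=b$ if $b>0$, and $\beta=n^{-1/d}/\ln\ell$ if $b=0$. In both cases
$$\ln(1/\beta)\sim\frac\ell{2q},\qquad\mathbb EF_\beta^2\le C\ell,\qquad n^{-1/2}\|F_\beta\|_\infty\le C(\ln\ell)^{d/2}.\tag{4.6}$$

Let $w\ge\beta$ and $|\theta|\le\delta_n$. We claim that $\mathbb E(\phi_{\theta,w}-\phi_{0,w})^2\le C$. The event $\{Y\le9w\}$ has probability at most $Cw^d$, and both functions are bounded by $c_0w^{-d/2}$. On its complement, (4.1) gives $Q_\theta\ge Y/9>w$, and so
$$|\phi_{\theta,w}-\phi_{0,w}|\le C|\theta|(1+\sqrt Y)\,Y^{-(d+1)/2}.$$
The complement therefore contributes at most $C|\theta|^2(1+1/w)\le C$, which proves the claim.

For $\beta\le w'\le w\le\ell w'$ we also have $\mathbb E(\phi_{0,w}-\phi_{0,w'})^2\le C\ln\ell$. Apply (4.2) to the differences $\phi_{\theta,w}-\phi_{0,w'}$, with envelope $2F_\beta$, $\sigma^2=C\ln\ell$ and $\bar\sigma^2=C\ell$. Writing $H_n^0(w)=\mathbb U_n\phi_{0,w}$, we obtain
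$$\sup_{\beta\le w'\le w\le\ell w'}|H_n(w)-H_n^0(w')|=O_{\mathbb P}\big((\ln\ell)^{1+d/2}\big).\tag{4.7}$$

In (4.5), the argument of $H_n$ may be replaced by its maximum with $\beta$. This changes nothing if $b>0$, and costs $o_{\mathbb P}(1)$ by Lemma 4.2(b) if $b=0$. When $S\ge2/\ell$, the new argument lies in $[w_u,\ell w_u]$, where $w_u=\max\{u+b,\beta\}$. The event $S<2/\ell$ has probability $O(1/\ell)$ and is negligible by Lemma 4.2(a).

Hence (4.7) gives $Z_n(u)=H_n^0(w_u)+o_{\mathbb P}(\sqrt\ell)$ uniformly in $u\ge0$. Since $w_u$ runs through $[\beta,\infty)$, (4.4) yields
$$\sqrt n\,\Delta_0(\hat f_n)=\sup_{w\ge\beta}|H_n^0(w)|+o_{\mathbb P}(\sqrt\ell).\tag{4.8}$$

(ii) *The limit law.* Put
$$\sigma_n^2=\ell^{-1}\,\mathbb E\phi_{0,\beta}^2=\frac{2q\tau^2}\ell\int_\beta^\infty\frac{G(y)}y\,dy.$$
Then $\sigma_n^2\le\tau^2M+o(1)$ uniformly over $\mathscr E$. For a fixed $G$ that is continuous at $0$, $\sigma_n^2\to\tau^2G(0)$.

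Consider any sequence of distributions in $\mathscr E$ along which $\sigma_n$ has a limit $\sigma_\infty$. Fix an integer $r\ge2$, and choose $\beta=w_0<\dots<w_r=\infty$ with $\mathbb E\phi_{0,w_i}^2=(1-i/r)\sigma_n^2\ell$. We have
$$\phi_{0,w}\phi_{0,w'}=\phi_{0,\max\{w,w'\}}^2,\qquad0\le\mathbb E\phi_{0,w}\le g(0)\le L.$$
Lindeberg's condition holds by (4.6). Therefore the vector $(\ell^{-1/2}H_n^0(w_i))_i$ converges in law to $(\sigma_\infty B(1-i/r))_i$.

Inequality (4.2) with $\sigma^2=C\ell/r$ and $\bar\sigma^2=C\ell$ gives
$$\mathbb E\max_i\sup_{w_i\le w<w_{i+1}}\ell^{-1/2}|H_n^0(w)-H_n^0(w_i)|\le C\sqrt{\ln r/r}+o(1).$$
Letting $r\to\infty$ and using (4.8), we find $\sqrt{n/\ell}\,\Delta_0(\hat f_n)\to\sigma_\infty B^*$ in law. This proves (a). By passing to subsequences, it also shows that the upper limit of the maximal risk of $\hat f_n$ is at most the value stated in (b).

(iii) *The lower bound.* Fix $r$ and $\varepsilon\in(0,1)$, and put $\ell'=(1-\varepsilon)\ell/(2q)$. Let $\zeta$ be smooth with compact support in $(0,1/r)$, with $0\le\zeta\le1$ and $\int\zeta\ge(1-\varepsilon)/r$. Define
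$$\varphi_i(y)=(n\ell')^{-1/2}\,y^{-d/2}\,\zeta\Big(-\frac{\ln y}{\ell'}-\frac{i-1}r\Big),\qquad i=1,\dots,r.$$
These functions have disjoint supports in $[e^{-\ell'},1]$, and $|\varphi_i^{(j)}(y)|\le Cn^{-1/2}y^{-d/2-j}$. Since $(y-u)_+^{d/2-1}\le y^{d/2-1}$, the norms in Lemma 4.4 are $O(n^{-1/2}e^{q\ell'})=O(n^{-\varepsilon/2})$.

Thus, for each fixed $t\in\mathbb R^r$, the distribution $P_t$ belonging to $\varphi=\sum t_i\varphi_i$ eventually lies in $\mathscr E$. Write $g_t$ for the corresponding $g_\varphi$. The likelihood ratio of one observation is
$$\frac{dP_t}{dP_0}=1+n^{-1/2}\sum_it_i\psi_i,\qquad\psi_i=\sqrt n\Big(\frac{\varphi_i(Y)}{G_0(Y)}-\gamma_i\Big),\qquad\gamma_i=O\big((n\ell')^{-1/2}\big).$$
Under $P_0$ the $\psi_i$ are centred, and $\|\psi_i\|_\infty=o(\sqrt n)$. The substitution $y=e^{-\ell's}$ shows that their covariance matrix tends to $s_NG_0(0)^{-1}(\int\zeta^2)\,I$. The experiments $(P_t^n)$ are therefore locally asymptotically normal with this information matrix.

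At $u_j=e^{-\ell'j/r}$, $j=1,\dots,r$, the same substitution gives
$$\mathcal I\varphi_i(u_j)=s_d\sqrt{\ell'/n}\int\big(1-e^{-\ell'(j/r-s)}\big)_+^{d/2-1}\,\zeta\Big(s-\frac{i-1}r\Big)ds.$$
Consequently,
$$\sqrt{n/\ell}\,\big(g_t(u_j)-g_0(u_j)\big)\to s_d\sqrt{\frac{1-\varepsilon}{2q}}\Big(\int\zeta\Big)\sum_{i\le j}t_i.$$

By the Hájek–Le Cam theorem [14, Theorem 3.11.5], the local asymptotic minimax risk for such a parameter under a subconvex loss is at least the risk of the natural estimator in the Gaussian limit experiment. We take the loss $\mathbf 1\{\|\cdot\|_\infty>z\}$ on $\mathbb R^r$. With Lemma 4.4, it follows that the lower limit of the minimax risk in (b) is at least
$$\mathbb P\Big\{\max_{j\le r}|\eta_1+\dots+\eta_j|>z\Big\},$$
where the $\eta_i$ are independent centred normal variables with variance
$$(1-\varepsilon)\tau^2G_0(0)\frac{(\int\zeta)^2}{\int\zeta^2}\ge\frac{(1-\varepsilon)^2\tau^2G_0(0)}r.$$
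Letting $\varepsilon\downarrow0$, $G_0(0)\uparrow M$ and $r\to\infty$ completes the proof. □

**Proof of Theorem 3.3.** Here $b=0$ and $m\ge2$. By Lemma 4.2(a), $\mathcal F=\mathcal F_{\min\{1,a/2\}}$ is a VC subgraph class with a square integrable envelope; for $a=0$ this uses $m>d$. Such a class is a Donsker class [14, Theorem 2.5.2], and by [1]
$$\sup_{\mathcal F}|\mathbb U_n\phi|=O\big(\sqrt{\ln\ln n}\big)\quad\text{a.s.}$$
The classical law of the iterated logarithm gives $|\hat\theta|=O(\sqrt{\ln\ln n/n})$ a.s.

Let $\beta_n=n^{-2/N}(\ln n)^{-2}$. The series $\sum_n\mathbb P\{Y_n\le9\beta_n\}$ converges and $\beta_n$ decreases to $0$. Hence, almost surely, $\min_{i\le n}Y_i>9\beta_n$ for all large $n$. If $m>d$, then $\sqrt n\beta_n^{m/2}\to0$. By (4.5) and Lemma 4.2(b),
$$Z_n(u)=\mathbb E_SH_n\big(\max\{u/S,\beta_n\}\big)+o(1)\quad\text{a.s.},\tag{4.9}$$
uniformly in $u\ge a/2$. For $a>0$ this is trivial. The functions occurring in (4.9) eventually belong to $\mathcal F$, so (4.4) proves the first assertion.

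Now fix $x$, and write $u=u(x)$, $\hat u=\hat u(x)$. By dominated convergence, $\phi_{\theta,w}\to\phi_{0,u/S}$ in $L^2$ as $|\theta|\to0$ and $w\to u/S$ within $\mathcal F$. Apply asymptotic equicontinuity for each fixed $S$. Then integrate over $S$, using the bound $\sup_{\mathcal F}|\mathbb U_n\phi|=O_{\mathbb P}(1)$. From (4.9) we get
$$Z_n(\hat u)=\mathbb U_nk(u,Y)+o_{\mathbb P}(1).\tag{4.10}$$

Locally uniformly in $x$, with $g$ and $g'$ evaluated at $|x|^2$,
$$f(x;\alpha,I+E)=g-2g'x^T\alpha-\tfrac12g\operatorname{tr}E-g'x^TEx+o(|\alpha|+\|E\|).\tag{4.11}$$
Insert this into (4.3). We have $\mathbb ER_1=0$ and $\mathbb ER_1DR_1^T=N^{-1}(\operatorname{tr}D)I$ for every $N\times N$ matrix $D$. Also $\operatorname{tr}(\hat\Lambda^{-1}-I)=N-\bar Y+O_{\mathbb P}(1/n)$, where $\bar Y=n^{-1}\sum Y_i$. Therefore
$$g_{\hat\theta}(\hat u)-g(\hat u)=\Big(\frac d2g(u)+ug'(u)\Big)\Big(\frac{\bar Y}N-1\Big)+o_{\mathbb P}(n^{-1/2}).\tag{4.12}$$

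Finally,
$$\hat f_n(x)=f(x;\hat\mu,\hat\Sigma)+\det(\hat\Sigma)^{-1/2}\big(n^{-1/2}Z_n(\hat u)+g_{\hat\theta}(\hat u)-g(\hat u)\big).$$
Expanding the first term by (4.11) and using (4.10) and (4.12), we obtain
$$\sqrt n\,(\hat f_n(x)-f(x))=\mathbb U_n\xi+o_{\mathbb P}(1).$$
Since $\mathbb E\xi^2<\infty$, the central limit theorem gives the second assertion. □
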